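\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{thm}{Theorem}
\newtheorem{example}{Example}
\newtheorem{note}{Note}
\newcommand{\SM}[1]{$(\mathbf{SM}_{#1})$}
\newcommand{\MU}[1]{$(\mathbf{MU}_{#1})$}

\begin{document}
\title{A Short Achievability Proof for Hierarchical Two-Layer Coded Caching with Coded Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a two-layer caching network in which a server with $N$ files feeds $K_1$ mirrors, each with $K_2$ users. Pandey, Rajput and Rajan gave a family of memory-rate points for this network by combining a coded placement, which requires $N\le K_1K_2$, with an uncoded one. We give a short, self-contained proof that the whole family is achievable for every demand vector. The main simplification is in the coded part. When all files are demanded, the server narrows each block of a file down to two candidates, and one cached parity bit tells a mirror which candidate is correct. A single equation then replaces the base set, the staged decoding and the case analysis of the original proof. For the uncoded part we give the argument of Kong, Wu and Cheng without their arrays, which also corrects one step of the original delivery. The alternative scheme for a single mirror, with $N\le K_2$, follows from the same equation as the coded part.
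\end{abstract}

\section{Introduction and Background}
A cache that is filled while the network is idle can reduce the traffic at busy times. Maddah-Ali and Niesen \cite{MN} showed that the reduction is much larger when the caches are designed so that one coded transmission serves several users. We call their construction the MN scheme. In many networks the users reach the server through intermediate nodes, called mirrors, which have caches of their own. For this setting, Pandey, Rajput and Rajan \cite{PRR} proposed a scheme that stores coded content in the mirrors, which we call the PRR scheme. Their main result is that the memory-rate points of this scheme are achievable. This paper gives a simpler proof of that result.

\subsection{System model}
A server holds files $W_1,\ldots,W_N$ of $F$ bits each and broadcasts without error to $K_1$ mirrors. The $K=K_1K_2$ users are partitioned into sets $S_1,\ldots,S_{K_1}$ of size $K_2$, and mirror $m$ broadcasts without error to the users in $S_m$. A scheme has two phases.

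\emph{(a) Placement phase:} Before the demands are known, each mirror stores at most $M_1F$ bits and each user stores at most $M_2F$ bits.

\emph{(b) Delivery phase:} User $k$ demands $W_{d_k}$, and all nodes learn $(d_1,\ldots,d_K)$. The server sends at most $R_1F$ bits. From these and its cache, mirror $m$ computes and sends at most $R_2^{(m)}F$ bits. Each user must recover its file from its cache and the message of its mirror.

We write $R_2$ for a bound on $R_2^{(m)}$ that holds for all mirrors and demands. Memories and rates are \emph{achievable} if a scheme exists for every $F$, where each message may exceed its bound by a number of bits that does not depend on $F$. This allowance only absorbs rounding.

\subsection{Prior Work}
The two-layer model is due to Karamchandani, Niesen, Maddah-Ali and Diggavi \cite{KNMD}, whose construction is known as the KNMD scheme.

Chen, Fan and Letaief \cite{CFL} extended a two-user example from \cite{MN} to all single-layer networks with $N\le K$. In their scheme, the CFL scheme, each user stores XORs of pieces of all the files, and memory $1/K$ gives rate $N(K-1)/K$. Rajput and Rajan \cite{RR} describe this scheme with only $K$ pieces per file. Tian and Chen \cite{TC} obtain the same point as a member of a larger family.

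Kong, Wu and Cheng \cite{KWC} adapted the MN scheme to two layers. Their scheme, the KWC scheme, moves the content common to all users of a mirror into that mirror. They derive it from a structure called a hierarchical placement delivery array (HPDA).

The PRR scheme uses the CFL placement, held in the mirrors, on a fraction $\alpha$ of every file. It uses the KWC placement on the rest.

\subsection{Our Contributions}
The placement and the memory-rate points below are those of \cite{PRR}. Our contribution is the proof.
\begin{itemize}
\item We describe the CFL delivery by pairs of candidates, so that its correctness becomes the single equation \eqref{key}. Sending a coset and resolving it with side information is a classical idea in source coding \cite{Wyner}. We have not seen the CFL scheme proved in this way.
\item We verify the uncoded part directly, with one argument for all values of its parameter $t$. The ideas in this part belong to \cite{MN,KWC}. It includes a cancellation at the mirrors that is present in \cite{KWC} but omitted in \cite{PRR}, and we show that the delivery can fail without it.
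\item We cover all demand vectors, while \cite{PRR} assumes for $N\le K$ that every file is demanded. The remaining demands are handled as in \cite{CFL}.
\item We also give short derivations of the secondary results of \cite{PRR}: memory sharing, the classification into memory regions (for $N=K$, $t=K_2$ and $K_1,K_2\ge2$), and the single mirror scheme (for $N\le K$).
\end{itemize}
No result of the cited papers is assumed in the proofs.

\subsection{Organization}
Section \ref{main} states the main theorem and contains its complete proof. Section \ref{compare} compares the proof with earlier ones and locates the memory points among the regions of the KNMD scheme. Section \ref{single} treats a single mirror, and Section \ref{conclusion} concludes.

\subsection{Notations}
We write $[n]=\{1,\ldots,n\}$, and $\oplus$ is bitwise addition modulo $2$. The coefficient $\binom ab$ is zero unless $0\le b\le a$. The number of distinct files demanded by the users in $S_m$ is $t_m$, so $t_m\le K_2$.

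\section{Coded Caching Scheme for Hierarchical Network}\label{main}
The following theorem is the main result of \cite{PRR}, where it appears in Section II as equations (5), (6), (9) and (10).

\begin{thm}\label{thm:main}
Let $t\in[K]$ and $\alpha\in[0,1]$, with $\alpha=0$ if $N>K$. Put
\[
p=\frac{\binom{K-K_2}{t-K_2}}{\binom Kt},\qquad
q=\frac{\binom K{t+1}-\binom{K-K_2}{t+1}}{\binom Kt}.
\]
The following memories and rates are achievable for every demand vector:
\begin{align}
M_1&=\frac{\alpha}{K_1}+(1-\alpha)Np, &
M_2&=(1-\alpha)N\Big(\frac tK-p\Big),\label{memory}\\
R_1&=\alpha\frac{N(K-1)}{K}+(1-\alpha)\frac{K-t}{t+1}, &
R_2^{(m)}&=\alpha t_m+(1-\alpha)(q+p\,t_m).\label{rate}
\end{align}
In particular, one may take $R_2=\alpha K_2+(1-\alpha)(q+pK_2)$.
\end{thm}

Cut each file into $\lfloor \alpha F/K\rfloor$ blocks of $K$ bits (type 1) and $\lfloor(1-\alpha)F/\binom Kt\rfloor$ blocks of $\binom Kt$ bits (type 2). Fewer than $K+\binom Kt$ bits of each file remain, and none remain if both quotients are integers. These bits are relayed uncoded.

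The scheme is repeated for each block position, so we describe it for one block of each type from every file:
\[
W_n^1=(W^1_{n,k})_{k\in[K]},\qquad
W_n^2=(W^2_{n,T})_{T\subseteq[K],\ |T|=t}.
\]
Blocks of type 1 occur only if $N\le K$.

\subsection{Placement phase}
\emph{Type 1:} Mirror $m$ stores the parity bits
\[
P_k=\bigoplus_{n\in[N]}W^1_{n,k},\qquad k\in S_m.
\]

\emph{Type 2:} Mirror $m$ stores all bits $W^2_{n,T}$ with $S_m\subseteq T$. User $k\in S_m$ stores all bits $W^2_{n,T}$ with $k\in T$ that its mirror does not store.

\subsection{Delivery phase}
Let $u_n\in\{0,1\}^K$ be the word whose $k$th bit is $1$ exactly when $d_k=n$. If file $n$ is demanded, then $u_n\ne0$. The $2^K$ binary words then fall into $2^{K-1}$ pairs $\{w,\,w\oplus u_n\}$, so a pair can be named with $K-1$ bits.

\medskip\noindent\textbf{Server to mirrors:}

\SM1 If every file is demanded, name the unordered pair $\{W_n^1,\ W_n^1\oplus u_n\}$ for each $n\in[N]$. Otherwise, send the demanded blocks $W_n^1$ uncoded.

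\SM2 For each $S\subseteq[K]$ of size $t+1$, send $X_S=\bigoplus_{s\in S}W^2_{d_s,S\setminus\{s\}}$.

\medskip\noindent\textbf{Mirror $m$ to users:}

\MU1 For each file $n$ demanded in $S_m$, send $W_n^1$ and the bits of $W_n^2$ that the mirror stores.

\MU2 For each $S$ of size $t+1$ that meets $S_m$, cancel from $X_S$ all terms that the mirror stores, and send the result $Y_S$.

\subsection{Proof of correctness}
\subsubsection{Each mirror can form its messages}
We only need to show that mirror $m$ can find $W^1_{d_k}$, for $k\in S_m$, when the server names pairs. The mirror picks either word $V_n$ from the $n$th pair. Then $V_n=W_n^1\oplus c_nu_n$ for some unknown bit $c_n$. Among $u_1,\ldots,u_N$, only $u_{d_k}$ has a $1$ in position $k$. Hence
\begin{equation}\label{key}
P_k\oplus\bigoplus_{n\in[N]}V_{n,k}=c_{d_k}.
\end{equation}
The mirror knows the left side, so it obtains $W^1_{d_k}=V_{d_k}\oplus c_{d_k}u_{d_k}$.

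\subsubsection{Each user recovers its file}
User $k\in S_m$ receives $W^1_{d_k}$ in \MU1. Consider a bit $W^2_{d_k,T}$. If $k\in T$, then either the user stores it, or the mirror stores it and sends it in \MU1.

If $k\notin T$, the mirror does not store the bit, so it remains as a term of $Y_{T\cup\{k\}}$. Every other remaining term has $k$ in its index set and is not stored by the mirror, so it is stored by the user. The user cancels these terms and obtains $W^2_{d_k,T}$.

\subsection{Rate}
Step \SM1 uses $N(K-1)$ bits if every file is demanded. Otherwise it uses at most $(N-1)K\le N(K-1)$ bits, since $N\le K$. Step \MU2 sends one bit for each set of size $t+1$, except for the $\binom{K-K_2}{t+1}$ sets disjoint from $S_m$. The numbers of bits per block position are therefore at most the following.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|c|c}
 &\text{Type 1}&\text{Type 2}\\ \hline
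\text{Mirror cache}&K_2&N\binom{K-K_2}{t-K_2}\\
\text{User cache}&0&N\big[\binom{K-1}{t-1}-\binom{K-K_2}{t-K_2}\big]\\
\text{Server message}&N(K-1)&\binom K{t+1}\\
\text{Message of mirror }m&Kt_m&\binom K{t+1}-\binom{K-K_2}{t+1}+t_m\binom{K-K_2}{t-K_2}
\end{array}
\]
Multiplying the two columns by $\alpha/K$ and $(1-\alpha)/\binom Kt$ and adding gives \eqref{memory} and \eqref{rate}. This proves Theorem \ref{thm:main}. \hfill$\square$

\begin{example}
Take $K_1=3$, $K_2=2$, $N=3$ and the demands $(1,2,1,3,2,2)$, as in \cite[Example 2]{PRR}. In the following instance, $V_n$ is the lexicographically smaller word of its pair.
\[
\begin{array}{c|ccc|c}
n&W^1_n&u_n&V_n&c_n\\ \hline
1&110010&101000&\underline{0}11010&1\\
2&001101&010011&0\underline{0}1101&0\\
3&100110&000100&100\underline{0}10&1
\end{array}
\]
The smaller word always has a $0$ where $u_n$ has its first $1$. So the server can name the pairs by sending the $15$ bits of $V_1,V_2,V_3$ that are not underlined. The stored parities form the word $011001$, and $V_1\oplus V_2\oplus V_3=110101$. The XOR of these two words is $101100=(c_{d_1},\ldots,c_{d_6})$, and each mirror can compute the two bits that belong to its users.
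\end{example}

\subsection{Memory Sharing}\label{sharing}
Every convex combination of achievable tuples $(M_1,M_2,R_1,R_2)$ is achievable, by the standard argument. Given weights $\theta_i$, run the $i$th scheme on its own $\lfloor\theta_iF\rfloor$ bits of each file, and relay the boundedly many remaining bits uncoded. The cache sizes add, and so do the message lengths. The case of three points is \cite[Theorem 1]{PRR}.

\section{Comparison with the state-of-the-art}\label{compare}

\subsection{Comparison with the proofs for the coded placement \cite{CFL,TC,PRR}}
The proofs in \cite{CFL,PRR} follow individual subfiles. The server sends two kinds of messages: uncoded subfiles, and XORs of subfiles indexed by users with equal demands. A demanded file is then recovered in three groups. These are the subfile indexed by the user itself, those indexed by users with other demands, and those indexed by other users with the same demand.

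For the last group, \cite{CFL} orders the users with a common demand and decodes recursively along a chain of XORs. In \cite{PRR} a base set of users is chosen, and separate arguments are given for users inside and outside it. The proof in \cite{TC} covers more memory points, but it uses rank metric codes and MDS codes.

The pair in \SM1 carries the same information as the two kinds of messages together. It determines the bits of $W_n^1$ outside the support of $u_n$ and the XORs of any two bits inside it. Thus the code is equivalent to the CFL code. The gain comes from counting what the server leaves out, which is one bit $c_n$ per file. Equation \eqref{key} supplies that bit in the same way for every user, however many users share its demand. The groups of subfiles, the recursion and the base set are no longer needed.

\subsection{Comparison with the proofs for the uncoded placement \cite{KWC,PRR}}
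The point $\alpha=0$ is obtained in \cite{KWC} for $K_2<t<K$. That proof defines HPDAs by four conditions, shows that every HPDA yields a scheme, and constructs an HPDA from the array of the MN scheme. The framework gives other schemes as well. For Theorem \ref{thm:main}, the only fact needed is that user $k$ and its mirror together store exactly the bits $W^2_{n,T}$ with $k\in T$.

The cancellation in \MU2 comes from \cite[Algorithm 1]{KWC}. In \cite{PRR} the mirror forwards $X_S$ unchanged. The next example shows that this is not enough. The cancellation changes no message length, so the rates stated in \cite{PRR} remain correct.

\begin{example}
Take $K_1=3$, $K_2=2$, $N=6$, $t=2$, $S_1=\{1,2\}$ and $d_k=k$, as in \cite[Example 1]{PRR}. The bits $W^2_{1,\{2,3\}}$ and $W^2_{3,\{1,2\}}$ occur in only one message of the server,
\[
X_{\{1,2,3\}}=W^2_{1,\{2,3\}}\oplus W^2_{2,\{1,3\}}\oplus W^2_{3,\{1,2\}}.
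\]
User $1$ stores neither bit, and mirror $1$ sends neither in \MU1. Suppose that the mirror forwards each $X_S$ unchanged. Flipping both bits then changes $W_1$ but changes nothing that user $1$ stores or receives, so this user cannot decode.
\end{example}

\subsection{Comparison with the memory regions of the KNMD scheme \cite{KNMD}}
The parameters of the KNMD scheme are chosen according to three regions. Region II is given by $M_1+K_2M_2<N$. The other memory points form Region I if $M_1\le N/4$, and Region III if $M_1>N/4$. For $K_1,K_2\ge2$, the next statement gives Theorems 2--4 of \cite{PRR}.

\begin{thm}\label{thm:regions}
Let $K_1,K_2\ge2$, $N=K$ and $t=K_2$. Put
\[
C=\binom K{K_2},\qquad A=K_2^2-\frac{(K_2-1)K}{C},\qquad
\alpha^*=\frac{A-K}{A-1/K_1}.
\]
For $\alpha\in[0,1]$, the memory point \eqref{memory} lies in Region I if $\alpha\le\alpha^*$ and in Region II otherwise. If $K_1\ge K_2$, it always lies in Region II.
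\end{thm}
The proof is in Appendix A.

\section{The single mirror case}\label{single}
For one mirror, \cite[Section IV]{PRR} gives a second scheme, in which the users hold the coded content. It needs no separate decoding argument.

\begin{thm}
Let $K_1=1$, $N\le K$, $\alpha\in[0,1]$ and $0\le M_1\le(1-\alpha)N$. With $M_2=\alpha/K$, the rates
\[
R_1=N\Big(1-\frac\alpha K\Big)-M_1,\qquad R_2=N\Big(1-\frac\alpha K\Big)
\]
are achievable.
\end{thm}
\begin{proof}
Use only blocks of type 1, store $P_k$ at user $k$, and let the mirror forward \SM1. Each user either receives its block uncoded or decodes it by \eqref{key}. This achieves
\[
(M_1,M_2,R_1,R_2)=\Big(0,\ \frac1K,\ N-\frac NK,\ N-\frac NK\Big).
\]
Sending the whole library achieves $(N,0,0,N)$ if the mirror stores it, and $(0,0,N,N)$ if the mirror relays it. Combine these three tuples as in Section \ref{sharing}, with weights $\alpha$, $M_1/N$ and $1-\alpha-M_1/N$.
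\end{proof}

\section{Conclusion}\label{conclusion}
We proved that the memory-rate points of the PRR scheme are achievable over their full range of parameters and for all demands. In the coded part, which needs $N\le K$, the server withholds one bit of each block when all files are demanded, and one parity check restores that bit. The uncoded part is the MN delivery, with the cancellation shared between a mirror and its users. These results concern achievability only, and we make no claim that the rates are optimal.

\section*{Appendix A}
\begin{proof}[Proof of Theorem \ref{thm:regions}]
Here $p=1/C$, and $C\ge K\ge4$. Thus
\[
M_1=\frac\alpha{K_1}+(1-\alpha)\frac KC\le1\le\frac N4,
\]
which excludes Region III. From \eqref{memory},
\[
M_1+K_2M_2=A-\alpha\Big(A-\frac1{K_1}\Big).
\]
Since $A\ge K_2^2-K_2+1>1/K_1$, this is at least $N=K$ exactly when $\alpha\le\alpha^*$. If $K_1\ge K_2$, then $A<K_2^2\le K$, so $\alpha^*<0$.
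\end{proof}

\begin{note}
In \cite[Theorem 2]{PRR}, the range $\alpha\le\alpha^*$ is divided into Region I for $\alpha\le B$ and Region III for $\alpha>B$, where
\[
B=\frac{KK_1(C-4)}{4(C-KK_1)}=1+\frac{C(KK_1-4)}{4(C-KK_1)}.
\]
For $K_1,K_2\ge2$ this threshold is never active. Indeed, $\alpha^*\ge0$ forces $2\le K_1<K_2$. Then $C\ge\binom K2>KK_1>4$, and so $B>1$.

That theorem is stated for all positive $K_1$ and $K_2$. It also holds for $K_2=1<K_1$, where $M_1+M_2\le1<N$ and $\alpha^*=-K$. It fails for $K_1=1<K_2$ and $\alpha=0$. There $M_1=N$, so the point is in Region III, although $\alpha^*=0<B$.
\end{note}

\begin{thebibliography}{9}
\bibitem{MN} M. A. Maddah-Ali and U. Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 5, pp. 2856--2867, 2014.

\bibitem{PRR} R. Pandey, C. Rajput, and B. S. Rajan, ``Coded caching for hierarchical two-layer networks with coded placement,'' arXiv:2312.15024.

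\bibitem{KNMD} N. Karamchandani, U. Niesen, M. A. Maddah-Ali, and S. N. Diggavi, ``Hierarchical coded caching,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, no. 6, pp. 3212--3229, 2016.

\bibitem{CFL} Z. Chen, P. Fan, and K. B. Letaief, ``Fundamental limits of caching: Improved bounds for small buffer users,'' arXiv:1407.1935.

\bibitem{RR} C. Rajput and B. S. Rajan, ``On cache-aided multi-user private information retrieval with small caches,'' arXiv:2212.12888.

\bibitem{TC} C. Tian and J. Chen, ``Caching and delivery via interference elimination,'' arXiv:1604.08600.

\bibitem{KWC} Y. Kong, Y. Wu, and M. Cheng, ``Centralized hierarchical coded caching scheme over two-layer networks,'' arXiv:2205.00233.

\bibitem{Wyner} A. D. Wyner, ``Recent results in the Shannon theory,'' \emph{IEEE Trans. Inf. Theory}, vol. 20, no. 1, pp. 2--10, 1974.
\end{thebibliography}
\end{document}
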